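# Wireless Capacity with Flexible Data Rates and No Minimum SINR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacity maximization with flexible data rates, each of $n$ wireless links has a utility function of its signal-to-interference-plus-noise ratio (SINR). Links and powers are to be chosen so that the total utility is maximal. Kesselheim (ESA 2012) gave an $O(\log n)$-approximation for utilities that vanish below SINR 1. He showed that deterministic greedy algorithms cannot do without such a restriction, and left its removal open.

We remove it. For nondecreasing utilities with $u(0)=0$, accessed by the same queries, we give a deterministic polynomial-time $O(\log n)$-approximation. It works in every metric space, for every fixed path-loss exponent, and with or without a common power limit. In particular, it covers weighted Shannon sum rate under a power limit. If the powers are prescribed and lie within a factor $\Gamma$ of each other, the approximation factor is $O(\log(n\Gamma))$. The $O(\log^2 n)$-approximation for latency minimization with power control extends to these utilities as well.

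## 1 Introduction

A wireless link does not stop working when its signal becomes weaker than the interference. With spreading or low-rate codes it continues to carry data, and the Shannon rate $\log(1+\mathrm{SINR})$ is positive at every positive SINR. For a long link with limited power, low rates may be the only ones available.

Approximation algorithms for the SINR model usually exclude this regime, for a geometric reason. If every link needs SINR at least 1, simultaneous links of similar length have to keep their distance from each other. Below 1, arbitrarily many links can overlap, and their directions begin to matter. With threshold $1/k$ and little noise, $k$ links from a point $x$ to a point $y$ can all succeed, while one link from $y$ to $x$ blocks them all.

Kesselheim [10] introduced the *capacity-maximization problem with flexible data rates*, in which each link values its SINR by its own utility function. His main theorem is an $O(\log n)$-approximation, provided that SINR values below 1 have no utility. Using the example above, he proved that deterministic greedy algorithms lose a factor $\Omega(1/\beta_{\min})$ when thresholds as small as $\beta_{\min}$ occur. He named this regime as the main limitation of the known approaches. In this paper we obtain the same approximation factor with no lower bound on the useful SINR.

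### 1.1 Our Contribution

**Theorem 1.** *Fix a path-loss exponent $\alpha>0$. Consider $n\ge2$ links in an arbitrary metric space, with nondecreasing utilities that vanish at $0$ and support the queries of Section 2. Capacity maximization with flexible data rates has a deterministic polynomial-time algorithm with approximation factor*

*(a) $O(\log n)$ if powers are chosen from $[0,p_{\max}]$, for any $p_{\max}\in(0,\infty]$;*

*(b) $O(\log(n\Gamma))$ if positive powers are prescribed and $\Gamma$ is the ratio of the largest to the smallest.*

*The hidden constants depend only on $\alpha$.*

The gain over [10] lies in the class of utilities. On utilities that vanish below 1, the factor in (a) is that of [10], whose algorithm we use for that part of the instance. Part (b) needs no monotonicity of the powers and gives $O(\log n)$ for uniform power. For the monotone, sublinear assignments of [10], the bound given there is independent of $\Gamma$, and (b) does not replace it when $\Gamma$ is superpolynomial.

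The proof has three main ingredients:

- A correlated rounding scheme separates senders from receivers at constant loss in any metric space.
- A geometric partition divides the links into $O(\log n)$ classes. On each class, the weighted problem with small thresholds and unlimited powers has a constant-factor approximation. Weights and directions therefore cost only one logarithm together.
- For prescribed powers and arbitrary thresholds, the total *power* of the successful links can be approximated within a constant factor. This handles the links for which the power limit matters.

### 1.2 Related Work

For a common constant threshold, the number of successful links can be approximated within a constant factor under monotone, sublinear powers [5] and under power control [9, 10]. Halldórsson and Mitra [6] used linear programming to obtain a constant factor for weighted links under linear power, and also treated individual thresholds under uniform power. Signal strengthening [8] extends such results to thresholds below 1, at a loss that grows with $1/\beta_{\min}$. For arbitrary prescribed powers, Even, Matsri and Medina [2] approximate multi-hop throughput within a factor that depends on both the power ratio and the length ratio.

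For flexible rates, Ásgeirsson, Halldórsson and Tonoyan [1, 7] achieve a factor that is doubly logarithmic in the diversity of lengths and rates. This can be much smaller than $\log n$. Their result assumes a doubling metric, negligible noise, and zero utility below SINR 1. Like them, we replace a link by copies with different thresholds.

Several of our tools have earlier sources. Bounding interference through a nearest selected link goes back to [4], and reversing links to [11]. Rounding a linear program and then deleting overloaded links is used in [6]. The recursion (3) below and its analysis adapt the power assignment of [9, 10]. Our rounding draws on correlated sampling [12] and on random partitions whose padding depends on local volume growth [3, 13]. The geometric classes are inspired by heavy-path decompositions [15] and by the centroid decomposition used for orienting trees [14].

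## 2 Formal Problem Statements

A link $e$ has a sender $s_e$ and a receiver $r_e$ in a metric space, at distance $\ell_e=d(s_e,r_e)>0$. Let $V$ be the set of all endpoints. If the links of a set $L$ transmit with powers $p$, then link $e\in L$ has SINR
$$\gamma_e=\frac{p_e/\ell_e^\alpha}{N+\sum_{f\in L\setminus\{e\}}p_f/d(s_f,r_e)^\alpha},$$
where $N>0$ is the noise. A positive power at distance zero causes infinite interference. The goal is to maximize $\sum_{e\in L}u_e(\gamma_e)$.

Each $u_e$ is nondecreasing, with $u_e(0)=0$. As in [10], two queries are available. The first returns the largest utility $u_e^{\max}$ that $e$ can achieve alone, which is assumed finite. The second returns, for $0<y\le u_e^{\max}$, the least $\gamma$ with $u_e(\gamma)\ge y$, which is assumed to exist. We treat arithmetic on distances and powers as exact. The coefficients of our linear programs are needed only up to constant factors. Logarithms are binary, and we write $w(S)=\sum_{i\in S}w_i$ and $y_+=\max\{y,0\}$.

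### 2.1 Threshold Problems

A *request* $i$ is a link together with a threshold $\beta_i>0$ and a weight $w_i>0$. Different requests may have the same endpoints, in which case they interfere like different links. Put $\mu_i=\beta_i\ell_i^\alpha$. A set $S$ of requests is *feasible* under powers $p$ if
$$N+\sum_{j\in S\setminus\{i\}}\frac{p_j}{d(s_j,r_i)^\alpha}\le\frac{p_i}{\mu_i}\qquad\text{for all }i\in S.$$
It is *admissible* if it is feasible under some powers.

### 2.2 Rounding Tools

We use two rounding lemmas, both proved in the appendix. The first is standard.

**Lemma 2.** *Let $C\ge1$ and $\tau\in(0,1]$ be constants. Suppose that $w_j>0$, $x_j\in[0,1]$ and $c(i,j)\ge0$ satisfy*
$$\sum_{i\ne j}x_ix_jw_jc(i,j)\le C\sum_jw_jx_j.$$
*Then one can compute in polynomial time a set $S$ with $w(S)=\Omega(\sum_jw_jx_j)$ and $\sum_{i\in S\setminus\{j\}}c(i,j)\le\tau$ for all $j\in S$.*

The second is applied both to links and to reversed links, so we state it in neutral terms. An *item* $i$ has an *emitter* $a_i$ and a *victim* $b_i$ at distance $\ell_i>0$. It also has a positive *strength* $q_i$, *tolerance* $g_i$ and weight $w_i$. The *load* of a set $T$ on item $j$ is
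$$\sum_{i\in T\setminus\{j\}}\frac{q_i}{d(a_i,b_j)^\alpha}.$$
We call $T$ *$\lambda$-bounded* if its load on each $j\in T$ is at most $\lambda g_j$. The lemma turns a bound on a smoothed load into a bound on the true load.

**Lemma 3.** *Suppose each item has a radius $0<R_i\le\ell_i/4$ and numbers $0<x_i\le t_i\le1$. Put $m_i=q_ix_i/t_i$. Let the items be partitioned into groups, each with distinct radii and with $x$-values summing to at most $1$. Suppose that, for a constant $C$, every item $j$ satisfies*

- **(S1)** $\sum_i x_iq_i/(R_i+d(a_i,b_j))^\alpha\le Cg_j$;
- **(S2)** $\sum_R\max\{t_i: R_i=R,\ d(a_i,b_j)\le R\}\le C$, *where an empty maximum is $0$;*
- **(S3)** $\sum\{m_i:R_i=R,\ d(a_i,v)\le2R\}\le Cg_jR^\alpha$, *both for $v=b_j$ with any $R$, and for $v=a_j$ with $R=R_j$.*

*Then one can compute in polynomial time a $\frac12$-bounded set of weight $\Omega(\sum_iw_ix_i)$ that contains at most one item of each group.*

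## 3 Capacity Maximization with Small Thresholds and Unlimited Powers

In this section we are given $m$ requests, all with $\beta_i\le1$. Let $\omega$ be the ratio of the largest to the smallest weight, and let $\mu_{\max}=\max_i\mu_i$.

**Theorem 4.** *One can compute in polynomial time a set $T$ and powers making it feasible, such that $w(T)=\Omega(w(O)/\log 2m)$ for every admissible set $O$. No power exceeds $4m\omega N\mu_{\max}$.*

We begin by partitioning the requests. Let $B(v,R)=\{u\in V:d(u,v)\le R\}$. Name the two endpoints of request $i$ as $a_i$ and $b_i$ so that
$$|B(a_i,\ell_i/4)|\le|B(b_i,\ell_i/4)|.$$
Around $b_i$, we count the nodes that remain after one annulus is deleted:
$$h_i=\min_{\delta\in\{d(z,b_i):\,z\in V\}}\bigl|\{u\in B(b_i,\ell_i/4): d(u,b_i)\notin(\delta/2,2\delta)\}\bigr|.$$
Set $\sigma_i=\max\{h_i,|B(a_i,\ell_i/4)|\}$, so that $1\le\sigma_i\le2m$. The *class* of $i$ is determined by $\lfloor\log\sigma_i\rfloor$ and by whether $a_i$ is the sender or the receiver. There are $O(\log 2m)$ classes. We abbreviate $d_{ij}=d(b_i,b_j)$.

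**Lemma 5.** *Within each class the following hold.*

*(i) For every $z\in V$, the requests with $d(a_i,z)\le\ell_i/8$ have at most $12$ distinct values of $\lfloor\log\ell_i\rfloor$.*

*(ii) For every request $j$ there is a set of at most three numbers such that each $i$ with $d_{ij}\le\ell_j$ satisfies $d_{ij}\le R\le16(\ell_i+d_{ij})$ for some $R$ in this set.*

The proof is in Section 3.3. Put $\theta_i=w_i/\mu_i$ and $\Delta_{ij}=\ell_i+\ell_j+d_{ij}$, and define
$$H(k,i)=\frac1{(\ell_k+d_{ik})^\alpha},\qquad c(i,j)=\frac{\min\{w_i\mu_j,w_j\mu_i\}}{w_j\,(\min\{\ell_i,\ell_j\}+d_{ij})^\alpha}.$$

**Algorithm 1.** Run the following steps on each class and return the heaviest result.

1. With $C_0=6\cdot33^\alpha$, maximize $\sum_iw_ix_i$ over $x_i\in[0,1]$ subject to the following constraints for all $j$:
$$\sum_{i:\,\theta_i\le\theta_j}\frac{x_iw_i}{\Delta_{ij}^\alpha}\le C_0\theta_j,\tag{1}$$
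$$\sum_{i:\,d_{ij}\le\ell_j}\frac{x_i\mu_i}{(\ell_i+d_{ij})^\alpha}\le C_0.\tag{2}$$
2. Apply Lemma 2 with $\tau=2^{-\alpha-3}$ to obtain a set $S$.
3. Number $S$ by nondecreasing $\theta_i$. In this order, set
$$g_i=1+\sum_{k<i}q_kH(k,i),\qquad q_i=\mu_ig_i.\tag{3}$$
4. Apply Lemma 3 to $S$ with $x_i=t_i=1$, singleton groups, and $R_i=2^{\lfloor\log\ell_i\rfloor-3}$. Let $T$ be the result.
5. If the $a_i$ are senders, set $p_i=2Nq_i$. Otherwise solve $p=N\mu+Ap$ on $T$, where $A_{ii}=0$ and $A_{ij}=\mu_i/d(s_j,r_i)^\alpha$ for $i\neq j$.

### 3.1 Feasibility

**Lemma 6.** *Every $i\in S$ satisfies $q_i\le2\omega\mu_{\max}$ and $\sum_{k\in S}q_kH(k,i)\le3g_i$.*

*Proof.* By the order of $S$, the guarantee of Lemma 2 implies
$$\sum_{j>i}\mu_j\max\{H(i,j),H(j,i)\}\le\tau,\qquad \sum_{k<i}\frac{w_k\mu_i}{w_i}H(k,i)\le\tau.\tag{4}$$
The second inequality and (3) give $q_i/w_i\le\mu_i/w_i+\tau\max_kq_k/w_k$. Hence $\max_kq_k/w_k\le2\max_k\mu_k/w_k$, which proves the first claim.

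For the second claim, note that $\ell_k+d_{ik}\le(\ell_k+d_{jk})+(\ell_j+d_{ij})$. One of the two brackets is at least half the left side, so
$$H(k,j)H(j,i)\le2^\alpha H(k,i)\bigl(H(k,j)+H(j,i)\bigr).$$
Let $G=\sum_{k\in S}q_kH(k,i)$. Expanding $q_j$ by (3) and using the first inequality of (4) at both $i$ and $k$, we get
$$\sum_{j>i}q_jH(j,i)=\sum_{j>i}\mu_jH(j,i)+\sum_kq_k\sum_{j>\max\{i,k\}}\mu_jH(k,j)H(j,i)\le\tau+2^{\alpha+1}\tau G.$$
The terms of $G$ with $k<i$ sum to $g_i-1$, and the term $k=i$ equals $\beta_ig_i\le g_i$. Thus $G\le2g_i+G/4$, and so $G\le3g_i$. ∎

We now check the hypotheses of Lemma 3 in step 4. Since $\ell_i/16<R_i\le\ell_i/8$, we have
$$\ell_i+d_{ij}\le2\ell_i+d(a_i,b_j)\le32\,(R_i+d(a_i,b_j)).$$
So Lemma 6 gives (S1). Lemma 5(i) gives (S2). Each item counted in (S3) has $R_i+d(a_i,b_j)\le19R$, so (S3) follows from (S1) with a constant larger by the factor $19^\alpha$. Therefore $T$ is $\frac12$-bounded and $w(T)=\Omega(w(S))$.

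Suppose the $a_i$ are senders. The interference at $r_j$ is then at most $Ng_j$. As $g_j\ge1$, noise and interference together are at most $2Ng_j=p_j/\mu_j$. So $T$ is feasible, and $p_j\le4\omega N\mu_{\max}$.

Suppose the $a_i$ are receivers. Being $\frac12$-bounded now means that $\sum_ig_iA_{ij}\le g_j/2$ for all $j\in T$. So $A$ has operator norm at most $\frac12$ with respect to $\|y\|=\sum_ig_i|y_i|$. The solution $p=\sum_{k\ge0}A^kN\mu$ is therefore positive, and it meets every SINR constraint with equality. Moreover,
$$p_i\le\|p\|\le2N\sum_{k\in T}q_k\le4m\omega N\mu_{\max}.$$

### 3.2 Approximation Factor

**Lemma 7.** *If $O$ is an admissible subset of a class, the linear program of that class has value at least $w(O)/2$.*

*Proof.* Let $p$ make $O$ feasible. Since $\beta_i\le1$, we can include a request's own signal in its constraint at the cost of a factor two:
$$\sum_{k\in O}\frac{p_k}{d(s_k,r_i)^\alpha}\le\frac{2p_i}{\mu_i}\qquad(i\in O).\tag{5}$$

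*Constraint (2).* Fix $j$ and $R$, and let $W=\{i\in O:d_{ij}\le R\}$. We claim that
$$\sum_{i\in W}\frac{\mu_i}{(\ell_i+2R)^\alpha}\le2.\tag{6}$$
We may assume $W\ne\emptyset$. If the $b_i$ are senders, then $d(s_k,r_i)\le\ell_i+2R$ for $i,k\in W$. So (5) gives $p(W)\mu_i/(\ell_i+2R)^\alpha\le2p_i$, and we sum over $i\in W$. If the $b_i$ are receivers, choose $k\in W$ with $p_k/\mu_k$ minimal. Each $i\in W$ has $d(s_i,r_k)\le\ell_i+2R$ and $p_i\ge\mu_ip_k/\mu_k$, so (5) at $k$ gives (6).

Apply (6) to the three numbers of Lemma 5(ii). Every $i\in O$ with $d_{ij}\le\ell_j$ lies in one of the three sets $W$ with $\ell_i+2R\le33(\ell_i+d_{ij})$. Hence the indicator vector of any subset of $O$ satisfies (2).

*Constraint (1).* We have $d(s_k,r_i)\le\Delta_{ik}$ and
$$\frac{w_iw_k}{\max\{\theta_i,\theta_k\}}\le\sqrt{w_i\mu_iw_k\mu_k}\le\frac12\Bigl(w_i\mu_i\frac{p_k}{p_i}+w_k\mu_k\frac{p_i}{p_k}\Bigr).$$
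Together with (5) and the symmetry of $\Delta$, this gives
$$\sum_{k\in O}w_k\sum_{i\in O}\frac{w_i}{\max\{\theta_i,\theta_k\}\Delta_{ik}^\alpha}\le2w(O).$$
Let $O'$ consist of those $k\in O$ whose inner sum is at most 4. By Markov's inequality, $w(O')\ge w(O)/2$.

Take any $j$ in the class and put $W=\{i\in O':\theta_i\le\theta_j\}$. If $W$ is nonempty, choose $k\in W$ minimizing $\Delta_{jk}$. For $i\in W$ we have $\Delta_{ik}\le\Delta_{ij}+\Delta_{jk}\le2\Delta_{ij}$ and $\max\{\theta_i,\theta_k\}\le\theta_j$. Therefore
$$\sum_{i\in W}\frac{w_i}{\Delta_{ij}^\alpha}\le2^\alpha\sum_{i\in W}\frac{w_i}{\Delta_{ik}^\alpha}\le4\cdot2^\alpha\theta_j.$$
So the indicator vector of $O'$ satisfies both (1) and (2). ∎

*Proof of Theorem 4.* It remains to verify the hypothesis of Lemma 2 in step 2. The quantity $w_jc(i,j)$ is symmetric in $i$ and $j$. We distinguish two kinds of unordered pairs.

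- If $d_{ij}\le\max\{\ell_i,\ell_j\}$, name the pair so that $\ell_i\le\ell_j$. Then $w_jc(i,j)\le w_j\mu_i/(\ell_i+d_{ij})^\alpha$. By (2), these pairs contribute at most $C_0\sum_jw_jx_j$.
- Otherwise $\Delta_{ij}\le3d_{ij}$. Name the pair so that $\theta_i\le\theta_j$. Then $w_jc(i,j)\le3^\alpha\mu_jw_i/\Delta_{ij}^\alpha$. By (1), these pairs contribute at most $3^\alpha C_0\sum_jw_jx_j$.

So Lemma 2 applies with $C=2(1+3^\alpha)C_0$. Some class contains an $\Omega(1/\log 2m)$ fraction of $w(O)$. In that class, step 1 loses a factor of at most two by Lemma 7, and steps 2 and 4 lose constant factors. Feasibility and the power bound were shown in Section 3.1. ∎

### 3.3 Proof of Lemma 5

We first show that every request $i$ and every $z\in V$, with $\delta=d(z,b_i)$, satisfy
$$|\{u\in V:\ \delta/2\le d(u,z)\le\delta+2\ell_i\}|\ge\sigma_i.\tag{7}$$
All nodes in $B(a_i,\ell_i/4)\cup B(b_i,\ell_i/4)$ satisfy the upper bound on $d(u,z)$. A node with $d(u,b_i)\notin(\delta/2,2\delta)$ satisfies the lower bound, so the set has at least $h_i$ elements. If $\delta\ge\ell_i/2$, the set contains all of $B(b_i,\ell_i/4)$. If $\delta<\ell_i/2$, it contains all of $B(a_i,\ell_i/4)$. In both cases it has at least $|B(a_i,\ell_i/4)|$ elements. This proves (7).

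Now consider a class with $2^t\le\sigma_i<2^{t+1}$.

(i) If there were 13 values, we could choose three of these requests with $\ell_1\le\ell_2/32$ and $\ell_2\le\ell_3/32$. Each has $d(z,b_i)\in[7\ell_i/8,9\ell_i/8]$. By (7), at least $2^t$ nodes have their distance from $z$ in $(\ell_i/4,4\ell_i)$. For $i=1,2$ these node sets are disjoint and lie in $B(z,\ell_3/8)\subseteq B(a_3,\ell_3/4)$. Hence $\sigma_3\ge2^{t+1}$, a contradiction.

(ii) Let $\delta$ attain the minimum defining $h_j$. For each $i$ with $d_{ij}\le\ell_j$, put $J_i=[d_{ij}/2,\ d_{ij}+2\ell_i]$. If $d_{ij}+2\ell_i>\ell_j/4$, then $R=\ell_j$ has the required property. If $J_i$ meets $(\delta/2,2\delta)$, then $R=4\delta$ has it.

For each remaining $i$, all nodes $u$ with $d(u,b_j)\in J_i$ are counted in $h_j$. By (7) there are at least $2^t$ of them. Since $h_j<2^{t+1}$, any two of the remaining intervals intersect. They therefore have a common point $y$, and $R=2y$ works for all of them. ∎

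## 4 Capacity Maximization with Arbitrary Thresholds and Fixed Powers

Now each request has a prescribed power $p_i>0$ and any threshold $\beta_i>0$. It tolerates interference up to $c_i=p_i/\mu_i-N$. Write
$$I_S(i)=\sum_{j\in S\setminus\{i\}}\frac{p_j}{d(s_j,r_i)^\alpha}.$$
Call $S$ *nearly feasible* if $I_S(i)\le2c_i$ for all $i\in S$. Feasible sets are nearly feasible. We reduce this setting to a problem on items with a common tolerance.

**Lemma 8.** *Given items that all have tolerance $1$, one can compute in polynomial time a $\frac12$-bounded set whose weight is $\Omega(w(O))$ for every $4$-bounded set $O$.*

We first derive the approximation guarantee and then prove the lemma.

### 4.1 Approximation Factor

**Theorem 9.** *One can compute in polynomial time a feasible set $T$ with $p(T)=\Omega(p(O))$ for every nearly feasible set $O$. In particular, under uniform power the number of successful requests has a constant-factor approximation, whatever the thresholds.*

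*Proof.* Discard the requests with $c_i<0$. All remaining singletons are feasible, and we include them as candidate solutions. A request with $c_i=0$ occurs in no larger nearly feasible set, so we may now assume $c_i>0$.

Turn request $i$ into an item with emitter $r_i$, victim $s_i$, strength $p_i/c_i$, tolerance 1 and weight $p_i$. Exchanging the order of summation shows that every set $S$ satisfies
$$\sum_{j\in S}p_j\cdot(\text{load of $S$ on }j)=\sum_{i\in S}p_i\frac{I_S(i)}{c_i}.\tag{8}$$
For $S=O$ the right side is at most $2p(O)$. So the items of $O$ with load at most 4 form a 4-bounded set of weight at least $p(O)/2$.

Lemma 8 now yields a $\frac12$-bounded set $S$ with $p(S)=\Omega(p(O))$. For this set, the left side of (8) is at most $p(S)/2$. The requests with $I_S(i)>c_i$ therefore carry at most half of $p(S)$. Deleting them leaves a feasible set. ∎

For general weights, we group the requests by $\lfloor\log(w_i/p_i)\rfloor$. Within such a *ratio class*, weight is proportional to power up to a factor two. Applying Theorem 9 to each ratio class gives the following.

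**Corollary 10.** *If the ratios $w_i/p_i$ lie within a factor $K$ of each other, one can compute in polynomial time a feasible set $T$ with $w(T)=\Omega(w(O)/\log2K)$ for every nearly feasible set $O$. The set $T$ lies in a single ratio class.*

### 4.2 Proof of Lemma 8

Call an item *large* if $q_i>\ell_i^\alpha$, and *small* otherwise. We treat the two kinds separately and return the better result. We may thus assume that $O$ is nonempty and that all items are of one kind.

**Large items.** Here we follow Halldórsson and Mitra [6]. Put $c(i,j)=\min\{1,q_i/d(a_i,b_j)^\alpha\}$. Maximize $\sum_iw_ix_i$ over $x_i\in[0,1]$, subject to $\sum_ix_ic(i,j)\le1+4\cdot3^\alpha$ for all $j$.

The indicator vector of $O$ is a solution. To see this, fix $j$ and let $k\in O$ have the victim nearest to $b_j$. For $i\in O\setminus\{k\}$,
$$d(a_i,b_k)\le d(a_i,b_j)+d(b_j,b_i)\le2d(a_i,b_j)+\ell_i\le3\max\{d(a_i,b_j),q_i^{1/\alpha}\}.$$
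Hence $c(i,j)\le3^\alpha q_i/d(a_i,b_k)^\alpha$. These terms sum to at most $4\cdot3^\alpha$, and $c(k,j)\le1$.

Round an optimal solution by Lemma 2 with $\tau=\frac12$. No value $c(i,j)$ between distinct selected items is truncated at 1, so the result is $\frac12$-bounded.

**Small items.** A small item contributes at most 1 at its own victim. So every victim $b$ of $O$ satisfies
$$\sum_{i\in O}\frac{q_i}{d(a_i,b)^\alpha}\le5.\tag{9}$$
Our linear program also chooses how far each emitter is from the nearest selected victim. For each item $i$, consider the integer powers of two $R$ such that $8R\le d(a_i,b)<16R$ for some victim $b$ with $d(a_i,b)\le\ell_i$. Make one copy of $i$ with each such radius. The copies of an item form a group, and there are polynomially many copies in total.

From now on, indices refer to copies. Let $C=5\cdot24^\alpha$. Maximize $\sum_iw_ix_i$ subject to $0\le x_i\le t_i\le1$, to a total $x$-value of at most 1 in each group, and to
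$$\sum_i\frac{x_iq_i}{(R_i+d(a_i,v))^\alpha}\le C\qquad(v\in V),\tag{10}$$
$$\sum_R\max\{t_i:R_i=R,\ d(a_i,v)\le R\}\le C\qquad(v\in V),\tag{11}$$
$$\sum\{x_iq_i:R_i=R_k,\ d(a_i,a_k)\le4R_k\}\le Ct_kR_k^\alpha\qquad(\text{all }k).\tag{12}$$
Auxiliary variables for the maxima make this a linear program.

We show that its value is at least $w(O)$. Let $D(v)$ be the distance from $v$ to the nearest victim of $O$. This function is 1-Lipschitz. Set $x_i=1$ if $i$ is a copy of an item of $O$ and $8R_i\le D(a_i)<16R_i$. Each item of $O$ has exactly one such copy, because $D(a_i)\le\ell_i$ and, by (9), $D(a_i)>0$. Set $t_i=1$ whenever $4R_i\le D(a_i)\le20R_i$. Set all other $x_i$ and $t_i$ to zero.

- For (10), let $b$ be the victim of $O$ nearest to $v$. If $x_i=1$, then $d(a_i,b)\le2d(a_i,v)+D(a_i)\le16(R_i+d(a_i,v))$. Now use (9).
- For (11), a nonzero term requires $3R\le D(v)\le21R$. This holds for at most three powers of two.
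- For (12), a nonzero left side implies $4R_k\le D(a_k)\le20R_k$, and so $t_k=1$. All emitters in the sum are then within $24R_k$ of the victim of $O$ nearest to $a_k$. Again use (9).

Finally, take an optimal solution and discard the copies with $x_i=0$. Constraints (10) and (11) give (S1) and (S2). For (S3), let $k$ have the smallest $t$-value among the copies in the sum. All their emitters are within $4R$ of $a_k$, so (12) gives $\sum m_i\le\sum x_iq_i/t_k\le CR^\alpha$. Lemma 3 now yields the required set. ∎

## 5 Capacity Maximization with Small Thresholds and Limited Powers

As in [10], we split the requests according to the power they need against noise alone. We place the split a polynomial factor below $p_{\max}$, so that the power bound of Theorem 4 can be used.

**Theorem 11.** *Consider $m$ requests with $\beta_i\le1$ whose weights lie within a factor $\omega$ of each other. For any $p_{\max}\in(0,\infty]$, the maximum weight of a set that is feasible with powers at most $p_{\max}$ can be approximated within $O(\log(2m\omega))$ in polynomial time.*

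*Proof.* Put $Q=4m\omega$. On the requests with $N\mu_i\le p_{\max}/Q$, run Algorithm 1. By Theorem 4 it respects the power limit and loses a factor $O(\log2m)$.

If any requests remain, then $p_{\max}$ is finite, and each of them needs a power above $p_{\max}/Q$. Replace each by copies with the prescribed powers $2^{-h}p_{\max}$ for $0\le h\le\lceil\log Q\rceil$. Take a feasible solution on the remaining requests and round its powers up to these values. Interference at most doubles and no $c_i$ decreases. We thus obtain a nearly feasible set of copies with the same weight.

Apply Corollary 10 to the copies, with $K\le2Q\omega$. Different copies of a request lie in different ratio classes, so at most one of them is selected. The better of the two solutions has the claimed weight. ∎

## 6 Capacity Maximization with General Utilities

For thresholds above 1 we use the following published result.

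**Theorem 12** (Kesselheim [10, Theorem 10]). *In the model of Section 2, suppose that all utilities vanish on $[0,1)$ and that powers are chosen from $[0,p_{\max}]$, where $p_{\max}\in(0,\infty]$. Then capacity maximization has a deterministic polynomial-time $O(\log n)$-approximation.*

*Proof of Theorem 1.* Let $U=\max_eu_e^{\max}$. We may assume $U>0$, and we have $\mathrm{OPT}\ge U$. Put $k_0=\lceil\log2n\rceil$. For each link $e$ and each $0\le k\le k_0$ with $2^{-k}U\le u_e^{\max}$, create a request with weight $2^{-k}U$ and threshold
$$\min\{\gamma:u_e(\gamma)\ge2^{-k}U\}>0.$$
This gives $m=O(n\log n)$ requests with weight ratio $\omega\le4n$.

A feasible set $T$ of requests yields a solution of utility at least $w(T)/2$. Indeed, keep only the heaviest request of each link. No SINR of a kept request decreases, and its weight is at least the total weight of that link's other requests.

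Conversely, consider an optimal solution. Its links of utility below $2^{-k_0}U$ contribute at most $U/2\le\mathrm{OPT}/2$. Replace every other link by the heaviest request that it satisfies. This gives a set $O$ that is feasible under the same powers and has $w(O)\ge\mathrm{OPT}/4$.

For (b), apply Corollary 10 with $K\le4n\Gamma$.

For (a), apply Theorem 11 to the requests with $\beta_i\le1$. Also apply Theorem 12 to the original links, with their utilities set to zero on $[0,1)$. The queries for these utilities reduce to the original ones. The optimum of the first instance is at least the weight of the requests in $O$ with $\beta_i\le1$. The optimum of the second is at least the weight of the rest of $O$. Hence the better solution has utility $\Omega(\mathrm{OPT}/\log n)$. ∎

For finite $p_{\max}$, the utilities $u_e(\gamma)=w_e\log(1+\gamma)$ with $w_e\ge0$ satisfy our assumptions. So weighted sum rate has an $O(\log n)$-approximation in every metric space, whatever the signal-to-noise ratios.

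## 7 Latency Minimization

In latency minimization, each link has a positive demand. We seek a shortest sequence of time slots in which the utility of each link adds up to at least its demand. We assume that such a schedule exists and denote its minimum length by $T^*$. The reduction of [10, Section 7] carries over.

**Corollary 13.** *Under the assumptions of Theorem 1, latency minimization has an $O(\log^2n)$-approximation in case (a) and an $O(\log n\log(n\Gamma))$-approximation in case (b). The running time is polynomial in the input size and $T^*$.*

*Proof.* Let $\psi$ be the factor of Theorem 1. Fill each slot by running that algorithm with utilities capped at the remaining demands. If these demands can be served in $T$ slots, their sum is multiplied by at most $1-1/(\psi T)$ in each slot. We run this process under two normalizations.

In the first, scale each link so that its demand is 1, and round its utility down to multiples of $1/(2n)$. If $T^*<n$, two repetitions of an optimal schedule serve the rounded instance. Remaining demands are multiples of $1/(2n)$, so the process ends after $O(\psi T^*\log n)$ slots.

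In the second, scale each link so that $u_e^{\max}=1$. The demands sum to at most $nT^*$, and after $\lceil\psi T^*\ln n\rceil$ slots they sum to at most $T^*$. Serving one link at a time then takes at most $T^*+n$ further slots. This is at most $2T^*$ if $T^*\ge n$.

Try the guesses $1,2,4,\dots$ for $T^*$, cut off both runs at the corresponding bounds, and return the first complete schedule. ∎

## 8 Conclusion

Capacity maximization with power control needs no minimum SINR for a logarithmic approximation. The obstacle found in [10] applies to greedy selection, and linear programming with correlated rounding avoids it.

Two questions remain. The first is whether a factor $o(\log n)$ is possible for unrestricted utilities in general metrics. The second is whether the dependence on $\Gamma$ in Theorem 1(b) can be removed.

## A Proof of Lemma 2

Put $\varepsilon=\tau/(2C)$, and let $X_i$ be independent Bernoulli variables with means $\varepsilon x_i$. Define $Y_j=\sum_{i\ne j}X_ic(i,j)/\tau$ and $S=\{j:X_j=1,\ Y_j\le1\}$. Then $S$ satisfies the required constraints, and
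$$w(S)\ge\sum_jw_jX_j(1-Y_j).$$
The right side has expectation at least $(\varepsilon-\varepsilon^2C/\tau)\sum_jw_jx_j=(\varepsilon/2)\sum_jw_jx_j$. It is a quadratic polynomial in the $X_i$, so the method of conditional expectations finds an outcome of at least this value. ∎

## B Proof of Lemma 3

We describe a random set first and derandomize it at the end. Let $\varepsilon\in(0,1)$ be a small constant depending on $C$ and $\alpha$.

**Sampling.** For an item $i$ of radius $R$, define a probability distribution on the items of the same radius by
$$\pi_i(k)=\frac{m_k\,(R-d(a_i,a_k))_+^\alpha}{\sum_{k':R_{k'}=R}m_{k'}\,(R-d(a_i,a_{k'}))_+^\alpha}.$$
The denominator is positive because of the term $k'=i$. Put $\pi_i(k)=0$ if $R_k\ne R_i$.

Each item $k$ draws an independent uniform number $U_k\in[0,1]$. Item $i$ is *awake* if $U_k<\varepsilon t_i\pi_i(k)$ for some $k$. This has probability at least $1-e^{-\varepsilon t_i}\ge\varepsilon t_i/2$ and at most $\varepsilon t_i$. Each item $i$ also tosses an independent coin with success probability $\varepsilon x_i/t_i$. Let $X_i$ indicate that $i$ is awake and its coin succeeds. Then
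$$\varepsilon^2x_i/2\le\mathbf E[X_i]\le\varepsilon^2x_i.$$

The variable $X_j$ depends only on its own coin and on the $U_k$ with $R_k=R_j$ and $d(a_k,a_j)<R_j$. Call $i\ne j$ a *neighbor* of $j$ if $R_i=R_j$ and $d(a_i,a_j)<2R_j$. For any other $i\ne j$, the variables $X_i$ and $X_j$ are independent. Since $\ell_j\ge4R_j$, every neighbor $i$ has $d(a_i,b_j)>2R_j$.

**The penalty of an item.** Fix $j$ and write $v=b_j$. For each radius $R$, let $t_R^*$ be the maximum in (S2), and put
$$M_R=\sum\{m_i:R_i=R,\ d(a_i,v)\le R/4\},\qquad \rho_R=\frac14\Bigl(\frac{M_R}{Cg_j}\Bigr)^{1/\alpha}.$$
By (S3), $\rho_R\le R/4$. An item $i$ of radius $R$ is *close* if $d(a_i,v)\le\rho_R$, *medium* if $\rho_R<d(a_i,v)\le R/4$, and *far* otherwise. If $M_R=0$, all items of radius $R$ are far.

Let $y_k=\max\{\varepsilon t_i\pi_i(k):i\text{ close}\}$, or $0$ if no item is close. Define
$$Y_j=\sum_k\mathbf 1[U_k<y_k]\ +\sum_{\substack{i\ne j\\ i\text{ in the group of }j}}X_i\ +\ \frac2{g_j}\sum_{\substack{i\ne j\\ i\text{ not close}}}\frac{X_iq_i}{d(a_i,v)^\alpha}.$$
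If $Y_j<1$, then no close item is awake, no other item $i$ of the group has $X_i=1$, and the remaining load on $j$ is below $g_j/2$. Hence
$$T=\{j:X_j=1,\ Y_j<1\}$$
is $\frac12$-bounded and contains at most one item of each group. We show that $\mathbf E[Y_j\mid X_j=1]=O(\varepsilon)$.

**Close items.** Fix $R$ with $M_R>0$, write $\rho=\rho_R$, and let $k$ range over the items of radius $R$. For every close item $i$ of radius $R$, the denominator of $\pi_i$ is at least
$$Z=\sum_km_k(R-d(a_k,v)-\rho)_+^\alpha\ge M_R(R/2)^\alpha.$$
The numerator of $\pi_i(k)$ is at most $m_k(R-d(a_k,v)+\rho)_+^\alpha$, which vanishes unless $d(a_k,v)<5R/4$. Using $(z+2\rho)_+^\alpha\le2^\alpha z_+^\alpha+(4\rho)^\alpha$ and (S3), we get
$$\sum_km_k(R-d(a_k,v)+\rho)_+^\alpha\le2^\alpha Z+(4\rho)^\alpha Cg_jR^\alpha=2^\alpha Z+M_RR^\alpha\le2^{\alpha+1}Z.$$
So the $y_k$ of radius $R$ sum to at most $2^{\alpha+1}\varepsilon t_R^*$. By (S2), the sum over all radii is at most $2^{\alpha+1}C\varepsilon$.

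If $y_k>0$ and $R_k=R_j$, then $d(a_k,a_j)>4R_j-5R_j/4>R_j$. Thus $X_j$ is independent of every $U_k$ with $y_k>0$. The first sum in $Y_j$ therefore has conditional expectation at most $2^{\alpha+1}C\varepsilon$.

**The group.** The other members of the group of $j$ have different radii, so they are not neighbors of $j$. The second sum in $Y_j$ has conditional expectation at most $\varepsilon^2$.

**The remaining load.** Conditioned on $X_j=1$, we bound three contributions.

- Medium items are not neighbors. Since $x_iq_i=t_im_i$, their expected load is at most
$$\varepsilon^2\sum_{R:M_R>0}t_R^*\frac{M_R}{\rho_R^\alpha}\le4^\alpha C^2\varepsilon^2g_j.$$
- Far items satisfy $R_i+d(a_i,v)\le5d(a_i,v)$. By (S1), those that are not neighbors have expected load at most $5^\alpha C\varepsilon^2g_j$.
- A neighbor $i$ still needs its own coin, so $\mathbf E[X_i\mid X_j=1]\le\varepsilon x_i/t_i$. Its emitter is more than $2R_j$ away from $v$. By (S3) at $a_j$, the expected load from neighbors is at most $C\varepsilon g_j$.

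We can therefore choose $\varepsilon$ so that $\mathbf E[Y_j\mid X_j=1]\le\frac12$ for all $j$. Put $\Phi=\sum_jw_jX_j(1-Y_j)$. Then $w(T)\ge\Phi$ in every outcome, and
$$\mathbf E[\Phi]\ge\frac{\varepsilon^2}4\sum_jw_jx_j.$$

**Derandomization.** The function $\Phi$ is a linear combination of polynomially many terms. Each is a product of at most two indicators of the form $X_i$ or $\mathbf 1[U_k<y]$. Each $X_i$ equals its coin times $1-\prod_k\mathbf 1[U_k\ge\varepsilon t_i\pi_i(k)]$. So every term expands into a constant number of products of functions of single independent variables. Its expectation can thus be computed in polynomial time, also after some variables have been fixed. Each $U_k$ matters only through its position among polynomially many thresholds. The method of conditional expectations therefore finds an outcome with $\Phi\ge\mathbf E[\Phi]$ in polynomial time. ∎
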